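\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}{\mathbb I}

\title{Dishonest Nodes and the Degree Threshold for Community Detection under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering of an edge-flipped stochastic block model is consistent when node degree grows faster than $\sqrt n$. We ask whether this density is necessary under local edge differential privacy, and show that the answer depends on how many nodes lie. We study two communities with edge probabilities $p>q$ and a fraction $\eta$ of lying nodes who know the labels. First consider protocols in which only one endpoint reports on each pair, as in edge flipping. For $p/q$ bounded away from one, privacy budget $\eps\le1$, and $\eta$ between $n^{-1/2}$ and a small constant, the degree needed for recovery is $\eta\sqrt n/\eps$, up to logarithmic factors. The lower bound holds for any number of rounds and randomly placed liars. The upper bound is attained in polynomial time. We then allow both endpoints to report. For fixed $\eta$ and $\eps$, we prove that degree of order $n^{1/3}$ is necessary, as is degree of order $\sqrt{n/b}$ when each node sends $b$ bits. This second lower bound uses a stronger adversary, which corrupts nodes adaptively, rewires their links, and knows the curator's coins.
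\end{abstract}

\section{Introduction}

Community detection seeks groups of densely connected nodes in a network, and the stochastic block model (SBM) is the usual setting for its theory. When the links are sensitive and no party can be trusted to collect them, one may require local edge differential privacy (DP). Each node then randomizes whatever it says about its own neighbors \citep{qin,imola21}.

\citet{hehir} analyzed the simplest such mechanism, in which one endpoint of each pair reports a randomly flipped edge indicator. At a fixed privacy budget, they proved that spectral clustering is consistent when degree grows faster than $\sqrt n$. They suggested that the difficulty with sparse networks is inherent to locally private synthetic networks, and asked about mechanisms that tolerate greater sparsity. Interaction is a natural candidate. For example, \citet{mukherjee} study a locally private power iteration.

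A protocol designed for an untrusted curator should also expect untrustworthy participants. Neither concern alone calls for a dense network. Without privacy, communities can be found at bounded degree despite a small constant fraction of corrupted nodes \citep{liu,ding}. With a trusted curator, they can be found privately at bounded degree \citep{chen23,chen26}. Under local privacy with honest nodes, polylogarithmic degree suffices, as a special case of Theorem~\ref{thm:upper} shows.

We prove that local privacy and dishonesty together force polynomial degree, however much interaction is allowed. Suppose that each pair is reported on by one endpoint and that a fraction $\eta\ge n^{-1/2}$ of the nodes lie, knowing the labels. For $\eps\le1$, $\eta$ below a small constant, and a fixed ratio of edge probabilities, we identify the degree threshold as $\eta\sqrt n/\eps$, up to logarithmic factors. Below it, the liars can make the entire transcript nearly independent of the communities. Any constant fraction of liars therefore brings back the $\sqrt n$ requirement of edge flipping.

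When both endpoints may report, each link is a secret shared by two speakers, and the transcript law no longer factors over nodes. We handle this dependence with an entropy inequality for private protocols on random graphs. It yields a lower bound of order $n^{1/3}$, and of nearly $\sqrt n$ for protocols with short messages. These bounds hold against an adaptive adversary that can rewire corrupted nodes and knows the curator's coins. We do not determine the exact threshold in this second setting.

The closest earlier work concerns tabular data. \citet{cheu} showed that non-interactive local protocols are vulnerable to manipulation, increasingly so in high dimension, and \citet{chhor} and \citet{li} studied locally private estimation under contamination. On graphs, \citet{imola22} studied poisoning of degree estimates. Our first attack is a sequential form of the classical argument that makes two contaminated distributions equal \citep{huber,cgr}. To our knowledge, the effect of dishonest nodes on the degree needed for locally private community detection has not been determined before.

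Section~\ref{sec:model} gives the network model, and Section~\ref{sec:privacy} defines protocols and adversaries. Section~\ref{sec:method} presents a clustering protocol that tolerates liars. The main results appear in Section~\ref{sec:results} and are discussed in Section~\ref{sec:discussion}. All proofs are in Section~\ref{sec:proofs}.

\section{Network Model and Notation}\label{sec:model}

The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given $\sigma$, the entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent Bernoulli variables with mean $p$ if $\sigma_i=\sigma_j$ and $q$ otherwise, where $0\le q<p\le 1/2$. Node $i$ holds the row $A_i$. We write
\[
\Delta=n(p-q),
\]
which has the order of the average degree when $p/q$ is bounded away from one. The misclassification of $\hat\sigma\in\{\pm1\}^n$, up to exchanging the labels, is
\[
L(\sigma,\hat\sigma)=\frac12-\frac{|\langle\sigma,\hat\sigma\rangle|}{2n}.
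\]

We use $\|\cdot\|$ for the Euclidean and operator norms, and $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy. Logarithms are natural. The notation $a\lesssim b$ means $a\le Cb$, and each proof specifies what $C$ may depend on.

\section{Private Protocols with Dishonest Nodes}\label{sec:privacy}

\subsection{Defining Privacy}

A \emph{protocol} produces a public transcript $\tau=(m_1,m_2,\dots)$ in finitely many steps, using finite alphabets. The history $\tau_{<t}$ determines the speaker $i_t$, who is a node or the curator. The curator's messages are random functions of the history. Node $i$ draws its message from a kernel $K_t(\cdot\mid\tau_{<t},A_i)$. This includes nodes with private memory, by conditioning on their earlier messages. The estimate $\hat\sigma$ is a function of $\tau$. For a partial or complete transcript, put
\[
f_i(\tau;a)=\prod_{t:\,i_t=i}K_t(m_t\mid\tau_{<t},a).
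\]

\begin{definition}[Local edge privacy]
A protocol is \textbf{$\eps$-private} if $f_i(\tau;a)\le e^\eps f_i(\tau;a')$ for all $i$, all partial or complete $\tau$, and all rows $a,a'$ differing in one entry.
\end{definition}

This covers adaptive compositions of local randomizers with total budget $\eps$, as in \citet{dhulipala} and \citet{eden}.

\begin{definition}[Single reporter]
A protocol is \textbf{single-reporter} if, for every such $\tau$ and every pair $\{i,j\}$, at most one of $f_i(\tau;\cdot)$ and $f_j(\tau;\cdot)$ depends on $A_{ij}$.
\end{definition}

The edge-flip mechanism is single-reporter. In general the reporter may be chosen adaptively and may use the pair many times, jointly with its other pairs. The transcript of an $\eps$-private single-reporter protocol is $\eps$-edge DP, which is the relationship privacy guarantee used by \citet{hehir}.

\subsection{Defining the Adversary}

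\begin{definition}[Lying adversary]
An \textbf{$\eta$-lying adversary} sees $\sigma$ and chooses at most $\eta n$ nodes before the network and the protocol's coins are drawn. These nodes may then send any messages, based on $\sigma$, their own rows, and the transcript so far.
\end{definition}

\begin{definition}[Rewiring adversary]
An \textbf{$\eta$-rewiring adversary} sees $\sigma$, $A$ and all of the curator's coins, and corrupts at most $\eta n$ nodes in total. Before the protocol starts, it may corrupt nodes and change the pairs incident to them. During the protocol, it may corrupt a node after seeing its current message, and replace that message and all of the node's later ones. It does not see the nodes' coins.
\end{definition}

The first is a manipulation adversary in the spirit of \citet{cheu}. The second extends the node corruptions of \citet{liu} and \citet{ding} to interactive protocols. We say that an adversary \emph{hides the labels up to $\delta$} if the law of $(\sigma,\tau)$ is within total variation $\delta$ of a law under which $\sigma$ is uniform and independent of $\tau$. Every estimator then satisfies
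\[
\E L(\sigma,\hat\sigma)\ge\tfrac12\left(1-\delta-n^{-1/2}\right).
\]

\section{A Clustering Protocol that Tolerates Liars}\label{sec:method}

A noisy power iteration \citep{hardt} amplifies a chance correlation of order $n^{-1/2}$ with the labels. About $\sqrt n$ liars can cancel a correlation of that size. We therefore run about $\eta\sqrt n$ iterations in parallel, and have each node report on all of them. Liars who attack all iterations at once inflate the second moment of the reports in some direction, and can be downweighted. This use of second moments comes from robust mean estimation \citep{diak,steinhardt}.

The protocol takes $p,q,\eta,\eps$ as known. For large absolute constants $C_1$ and $\Gamma$, set
\begin{gather*}
R=\lceil\log n\rceil,\qquad m=\Big\lfloor\frac n{R+2}\Big\rfloor,\qquad k=\lceil C_1\log n+\eta\sqrt n\rceil,\\
\beta=2\eta+\frac{C_1\log n}m,\qquad \bar p=\frac{p+q}2,\qquad D=\frac{(p-q)m}{2k\Gamma}.
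\end{gather*}
Let $\mathrm{clip}$ denote projection onto $[-1/2,1/2]$.

\paragraph{Algorithm 1 (Filtered parallel power iteration).}
\begin{enumerate}
\item The curator draws random disjoint groups $V_0,\dots,V_{R+1}$ of size $m$. For $j\in V_0$, set $y_j=(1,\dots,1)\in\mathbb R^k$ and $w_j=1$.
\item For $t=0,\dots,R-1$:
\begin{enumerate}
\item The curator assigns each $j\in V_t$ an independent uniform bucket $a(j)\in[k]$, and sets $z_j=w_jy_{j,a(j)}$.
\item Each $i\in V_{t+1}$ sends independent signs $y_{i1},\dots,y_{ik}$, where $y_{ia}$ has mean
\[
\mathrm{clip}\Big(D^{-1}\sum_{j\in V_t:\,a(j)=a}(A_{ij}-\bar p)z_j\Big).
\]
\item The curator chooses $w\in[0,1]^{V_{t+1}}$ to minimize $\|\sum_iw_iy_iy_i^T\|$ subject to $\sum_i(1-w_i)\le\beta m$.
\end{enumerate}
\item With independent private Laplace variables $\ell_i$ of scale $1/\eps$, define
\[
X_{ia}=\frac2{(p-q)m}\Big(\ell_i+\sum_{j\in V_R}(A_{ij}-\bar p)w_jy_{ja}\Big).
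\]
Each $i\in V_{R+1}$ is assigned one uniform $a\in[k]$ and sends $\ind(|X_{ia}|\ge0.06)$. The curator selects an index $a^*$ that received a majority of ones, or any index if none did.
\item Each $i\notin V_{R-1}\cup V_R\cup V_{R+1}$ sends $\hat\sigma_i=\mathrm{sign}(X_{ia^*})$. The other nodes are labeled $+1$.
\end{enumerate}

Step 2(c) is a semidefinite program, so the protocol runs in polynomial time. It uses $R+2$ rounds.

\section{Misclassification Bounds with Dishonest Nodes}\label{sec:results}

\subsection{One Reporter per Pair}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\eps>0$ and $6\log n/n\le\eta\le1$. Suppose that
\[
(e^\eps-1)\,\Delta\le\frac\eta2\sqrt{\frac n{\log n}}.
\]
Then for every $\eps$-private single-reporter protocol, some $\eta$-lying adversary hides the labels up to $3/n$. Its liars are chosen at random and never look at any link.
\end{theorem}

\begin{theorem}\label{thm:upper}
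For every $\lambda\in(0,1]$ there are $C,n_0,\eta_0>0$ with the following property. Suppose that $n\ge n_0$, $0\le\eta\le\eta_0$, $\eps>0$, $p-q\ge\lambda p$, and
\[
\Delta\ge C\,(\log n+\eta\sqrt n)\,(\log n+\eps^{-1})\log n.
\]
Then Algorithm 1 is $\eps$-private and single-reporter. Against every $\eta$-lying adversary, with probability at least $1-1/n$,
\[
L(\sigma,\hat\sigma)\le\eta+\frac3{\log n}.
\]
\end{theorem}

For fixed $\lambda$, $\eps\le1$ and $n^{-1/2}\le\eta\le\eta_0$, the two theorems place the threshold at $\eta\sqrt n/\eps$, up to logarithmic factors. At a fixed budget, $\sqrt n$ liars can be tolerated at polylogarithmic degree, while $n^{1/2+a}$ liars raise the required degree to $n^{a+o(1)}$. For fixed $\eta$, recovery at degree $n^{1/2-a}$ requires $\eps\ge(a-o(1))\log n$.

In the directed SBM, where each arc is known only to its source, the rows are independent given $\sigma$. The proof of Theorem~\ref{thm:lower} then applies to every $\eps$-private protocol.

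\subsection{Two Reporters per Pair}

We say that each node sends at most $b$ bits if, along every transcript, the sizes of its message alphabets have product at most $2^b$. We allow $b=\infty$.

\begin{theorem}\label{thm:general}
For every $\eps>0$ and $\eta\in(0,1)$ there is $c>0$ with the following property. Suppose that $\Delta,b\ge1$ and
\[
\Delta^2\min(\Delta,b)\le cn.
\]
Then for every $\eps$-private protocol in which each node sends at most $b$ bits, some $\eta$-rewiring adversary hides the labels up to $\eta$.
\end{theorem}

Thus no private protocol withstands this adversary at $1\le\Delta\le(cn)^{1/3}$. Protocols with polylogarithmic communication per node need $\Delta\ge n^{1/2-o(1)}$.

The proof first runs the protocol on a hidden set containing slightly less than half of the nodes, while the other nodes imitate its members. The transcript reveals only $O(\Delta^2)$ nats about this set. Two nearly complementary sets can therefore explain the same transcript, and they serve as the two communities.

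\section{Discussion}\label{sec:discussion}

These results give a qualified answer to the question of \citet{hehir}. With honest nodes, interaction removes the need for degree $\sqrt n$. With a constant fraction of liars, no single-reporter protocol improves on that degree by more than a factor of order $\sqrt{\log n}$.

The results have three main limitations. As is usual in contamination lower bounds, our attacks may depend on the true labels and need not be computationally efficient. Theorem~\ref{thm:upper} assumes known model parameters and liars who cannot see links between honest nodes. Finally, Theorem~\ref{thm:general} uses a stronger adversary than Theorem~\ref{thm:lower} and gives a smaller exponent for long messages. That loss of exponent occurs only in \eqref{eq:overlap}, where we pay for nodes that belong to both explanations of the transcript. Whether two reporters can beat $\eta\sqrt n/\eps$ against lying adversaries remains open.

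\section{Proofs of Main Results}\label{sec:proofs}

\subsection{The Attack on Single-Reporter Protocols}

Call a function $g$ of partial transcripts a \emph{weight for $i$} if $g(\emptyset)=1$, other speakers leave $g$ unchanged, and $\sum_mg(\tau m)=g(\tau)$ whenever $i$ speaks after $\tau$. A nonnegative weight is a strategy for $i$, namely to send $m$ with probability $g(\tau m)/g(\tau)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define the weights $h_i^\sigma(\tau)=\E[f_i(\tau;A_i)\mid\sigma]$ and $h_i=\E_\sigma h_i^\sigma$. Let $c(\tau)$ be the product of the curator's message probabilities. Then $Q=c\prod_ih_i$ is a transcript law that does not depend on $\sigma$, and $\Lambda_i=h_i^\sigma/h_i$ is a $Q$-martingale for each $\sigma$.

Fix $\tau$. The value $h_i^\sigma(\tau)$ is a function of the independent signs $\sigma_i\sigma_j$, $j\ne i$. As a function of one edge probability $x$, it has the form $(1-x)a+xa'$ with $a'/a\in[e^{-\eps},e^\eps]$. Its logarithmic derivative is thus at most $e^\eps-1$ in absolute value. Changing one sign changes $\log h_i^\sigma$ by at most $\kappa=(p-q)(e^\eps-1)$. The bounded differences inequality and $\E_\sigma\log\Lambda_i\le0$ give
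\begin{equation}\label{eq:moment}
\E_\sigma\Lambda_i(\tau)^s\le\exp(s^2n\kappa^2/8),\qquad s\ge0.
\end{equation}

Make each node a liar independently with probability $\eta'=\eta/2$. Consider the signed weight
\[
g_i=\frac{h_i-(1-\eta')h_i^\sigma}{\eta'}.
\]
Liar $i$ sends $m$ with probability proportional to $g_i(\tau m)_+$. It only reaches histories with $g_i>0$, where the normalizing sum is at least $g_i(\tau)$. By induction, its weight $\tilde g_i$ satisfies $\tilde g_i\le(g_i)_+$.

Given $\sigma$, the factors $f_i(\tau;A_i)$ are independent, because they depend on disjoint sets of pairs. Averaging over $A$ and the set of liars, the transcript therefore has law
\[
P_\sigma=c\prod_i\big((1-\eta')h_i^\sigma+\eta'\tilde g_i\big)\le Q\prod_i\max\{1,(1-\eta')\Lambda_i\}.
\]
The same holds for partial transcripts. Let $\theta_i$ be the first time that $(1-\eta')\Lambda_i>1$. If no $\theta_i$ is finite, then $P_\sigma(\tau)\le Q(\tau)$. At time $\min_i\theta_i$, only the speaker's factor exceeds one. Hence, for $s\ge1$,
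\[
\mathrm{TV}(P_\sigma,Q)\le P_\sigma(\min_i\theta_i<\infty)
\le\sum_i\E_Q[\Lambda_i(\theta_i);\theta_i<\infty]
\le(1-\eta')^{s-1}\sum_i\E_Q\Lambda_i(\tau)^s,
\]
where the last step uses that $\Lambda_i^s$ is a submartingale.

By assumption, $n\kappa^2\le\eta'^2/\log n$. Average over $\sigma$ and apply \eqref{eq:moment} with $s=4\eta'/(n\kappa^2)\ge1$. The resulting bound is
\[
ne^{\eta'}\exp\big(-2\eta'^2/(n\kappa^2)\big)\le2/n.
\]
Finally, more than $\eta n$ liars are drawn with probability at most $e^{-\eta n/6}\le1/n$. In that case the adversary does nothing.
\end{proof}

\subsection{Analysis of Algorithm 1}

In this subsection, $\lesssim$ hides absolute constants.

\begin{lemma}\label{lem:filter}
Let $|V|=m\ge k$ and $1/m\le\beta\le1/2$, and let $\mathcal H\subseteq V$ have size at least $(1-\beta)m$. Suppose that the $y_{ia}$, $i\in\mathcal H$, are independent signs with mean matrix $M$. The other $y_i$ are arbitrary and may depend on them. Fix signs $\sigma_i$, and choose $w$ as in Step 2(c). With probability $1-O(e^{-k})$,
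\[
\frac1m\Big\|\sum_{i\in V}w_i\sigma_iy_i-\sum_{i\in\mathcal H}\sigma_iM_i\Big\|
\lesssim\sqrt{\frac\beta m}\,\|M\|+\beta\sqrt{\log(e/\beta)}+\sqrt{\frac km}.
\]
\end{lemma}

\begin{proof}
Write the matrix with rows $y_i$, $i\in\mathcal H$, as $M+\Xi$. The entries of $\Xi$ are independent, centered and bounded, and $\E\,\Xi^T\Xi=|\mathcal H|I-\mathrm{diag}(M^TM)$. Hoeffding's and Bernstein's inequalities on nets of spheres give, with the stated probability,
\begin{gather*}
\|\Xi^T\Xi-\E\,\Xi^T\Xi\|\lesssim\sqrt{mk},\qquad
\|M^T\Xi\|\lesssim\|M\|\sqrt k,\qquad \|\Xi^T\sigma\|\lesssim\sqrt{mk},\\
\max_{|U|\le\lceil\beta m\rceil}\|\Xi_U\|^2\lesssim\beta m\log(e/\beta)+k.
\end{gather*}
The last estimate includes a union bound over sets $U$ of rows. Put $\kappa=\|M\|^2+\beta m\log(e/\beta)+\sqrt{mk}$. It follows that
\[
\Big\|\sum_{\mathcal H}y_iy_i^T-mI\Big\|\lesssim\kappa,\qquad
\Big\|\sum_{\mathcal H}(1-w_i)y_iy_i^T\Big\|\lesssim\kappa.
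\]
The indicator of $\mathcal H$ is feasible in Step 2(c), so $\|\sum_Vw_iy_iy_i^T\|\le m+O(\kappa)$. Subtracting gives $\|\sum_{V\setminus\mathcal H}w_iy_iy_i^T\|\lesssim\kappa$. By Cauchy--Schwarz, both $\sum_{V\setminus\mathcal H}w_i\sigma_iy_i$ and $\sum_{\mathcal H}(1-w_i)\sigma_iy_i$ have norm $O(\sqrt{\beta m\kappa})$. Add $\|\Xi^T\sigma\|$ and use $\sqrt\beta(k/m)^{1/4}\le\beta+\sqrt{k/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We choose $C_1$, then $\Gamma$, and then $\eta_0,C,n_0$. The hypothesis makes $D$ an arbitrarily large multiple of $\log n+1/\eps$. Since $pm/k\le2\Gamma D/\lambda$, we may also assume
\begin{equation}\label{eq:D}
pm/D^2\le k/\log n.
\end{equation}

\emph{Privacy.} Each pair is used at most once, by one endpoint. In Step 2 it affects one sign, whose probabilities change by a factor of at most $1+2/D\le e^\eps$. Steps 3 and 4 post-process a Laplace mechanism with sensitivity at most one.

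\emph{Preliminary events.} Let $S$ be the set of liars and $W=A-\E[A\mid\sigma]$. Each family of estimates below fails with probability $O(n^{-2})$ per round.

By Chernoff bounds, each group contains at most $\beta m$ liars. Each bucket has between $m/2k$ and $2m/k$ nodes, of which $O(\beta m/k+\log n)$ are liars. For honest $i\in V_{t+1}$ and lying $j\in V_t$,
\begin{equation}\label{eq:liars}
\sum_{j'\in S\cap V_t:\,a(j')=a}|W_{ij'}|\le\frac D{16}\quad(a\in[k]),\qquad
\Big|\sum_{i'\in V_{t+1}\setminus S}\sigma_{i'}W_{i'j}\Big|\lesssim\sqrt{pm\log n}.
\end{equation}
The first sum is $O(\beta\Gamma D/\lambda+\log n)$, which gives the first bound for small $\eta_0$. The block of $W$ between consecutive groups has norm $O(\sqrt{pm})$. This follows from Theorem 5.2 of \citet{lei}, which bounds the centered adjacency matrix on $N$ nodes by $O(\sqrt{Np})$, with polynomially small failure probability, when the edge probabilities are at most $p$ and $Np\ge\log N$.

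Define vectors $v_t,u_t\in\mathbb R^k$ and a scale $\xi$ by
\[
v_t=\frac1m\sum_{j\in V_t}w_j\sigma_jy_j,\qquad
u_{t,a}=\frac km\sum_{j\in V_t:\,a(j)=a}\sigma_jz_j,\qquad \xi=\frac k{\sqrt m}.
\]
Our choice of $k$ ensures that $\beta\sqrt{\log(e/\beta)}+\sqrt{k/m}\lesssim\xi$.

The buckets are drawn after $y$ and $w$ are fixed. So $u_t-v_t$ is a sum of independent centered vectors of norm at most $2k/m$. It has $\E\|u_t-v_t\|\le\xi$ and variance at most $k/m$ in every direction. Talagrand's inequality for bounded empirical processes bounds its norm by $2\xi+O(\sqrt{k\log n/m}+k\log n/m)$. Together with Bernstein's inequality for the coordinates, this gives
\begin{equation}\label{eq:sample}
\|u_t-v_t\|\lesssim\xi,\qquad\|u_t-v_t\|_\infty\le1/100.
\end{equation}
Given the first buckets, the coordinates of $u_0$ are independent scaled sums of uniform signs. The Paley--Zygmund and Chernoff inequalities give $\|u_0\|\ge c_0\xi$ for an absolute $c_0>0$.

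\emph{One round.} Condition on $\sigma$, $S$, the liars' rows, and the history through Step 2(a). The pairs between honest nodes of $V_t$ and $V_{t+1}$ have not been used or seen. Since the buckets are disjoint, the honest $y_{ia}$ are conditionally independent. Let $M$ be their mean matrix. The argument of $\mathrm{clip}$ is
\[
\Gamma\sigma_iu_{t,a}+D^{-1}\sum_{j:\,a(j)=a}W_{ij}z_j.
\]
By \eqref{eq:liars} for lying $j$ and Bernstein's inequality for honest $j$, the second term is at most $1/8$ in absolute value, except with conditional probability $n^{-10}$.

Suppose first that $\|u_t\|_\infty\le1/(4\Gamma)$. Clipping then occurs only on this exceptional event. Up to entrywise errors $O(n^{-5})$,
\[
M=\Gamma\sigma u_t^T+N,\qquad N_{ia}=D^{-1}\sum_{j\in S:\,a(j)=a}W_{ij}z_j.
\]
The matrix with entries $z_j\ind(a(j)=a)$, $j\in S\cap V_t$, has orthogonal columns of squared norm $O(\beta m/k+\log n)$. Hence \eqref{eq:D} and \eqref{eq:liars} imply
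\[
\|N\|^2\lesssim\beta m+k,\qquad
\frac{\|N^T\sigma\|}m\lesssim\frac{\sqrt k}{mD}\Big(\frac{\beta m}k+\log n\Big)\sqrt{pm\log n}\lesssim\xi.
\]
Lemma~\ref{lem:filter} and \eqref{eq:sample} now yield, for small $\eta_0$,
\[
\|u_{t+1}\|\ge\tfrac12\Gamma\|u_t\|-C_0\xi,
\]
with $C_0$ independent of $\Gamma$. Choose $\Gamma\ge6+2C_0/c_0$. Then $\|u_t\|\ge c_0\xi$ implies $\|u_{t+1}\|\ge3\|u_t\|$.

Suppose instead that $|u_{t,a}|>1/(4\Gamma)$ for some $a$. Then $\mathrm{sign}(u_{t,a})\sigma_iM_{ia}\ge1/8-o(1)$ for all honest $i$. The liars and the weights change $v_{t+1,a}$ by at most $2\beta$. By Hoeffding's inequality, $|v_{t+1,a}|\ge1/10$, and \eqref{eq:sample} gives $|u_{t+1,a}|>1/(4\Gamma)$ again.

Since $3^{R-1}c_0\xi>\sqrt k$, the second case occurs by time $R-1$. Therefore $\|v_R\|_\infty\ge1/10$.

\emph{Labeling.} The pairs used in Steps 3 and 4 were not used in Step 2. Treating honest and lying $j$ separately as above, and using $|\ell_i|\le4\eps^{-1}\log n$, we obtain
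\[
|X_{ia}-\sigma_iv_{R,a}|\le0.02
\]
for all $a$ and all honest nodes in these steps. In Step 3, every index is assigned a majority of honest nodes. So an index with $|v_{R,a}|\ge0.1$ receives a majority of ones, and an index with $|v_{R,a}|\le0.03$ does not. In Step 4, every honest node therefore reports $\sigma_i\,\mathrm{sign}(v_{R,a^*})$. At most $\eta n+3m$ nodes are misclassified.
\end{proof}

\subsection{What a Speaker Reveals about the Rest of the Network}

From here on, $\lesssim$ hides constants depending only on $\eps$, or on $h$ in Lemma~\ref{lem:rows}. That lemma bounds the dependence between two rows caused by their common neighbors. Revealing random coordinates to reduce correlations is an idea of \citet{montanari} and \citet{rt}.

\begin{lemma}\label{lem:rows}
Let $U,V$ be binary vectors of the same length, at most $n$, with joint law
\[
\nu(U,V)\propto\mu(U)\mu'(V)\prod_k(1+h_kU_kV_k),\qquad -1<h_k\le h,\quad h\ge1.
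\]
Suppose that under each of $\mu,\mu',\nu$, every coordinate equals one with conditional probability at most $r$ given the others, and that $hnr^2\le1/16$. Let $|\rho(U)|,|\rho'(V)|\le h$. Draw $s$ uniformly from $[0,1]$, and let $P,P'$ contain each index independently with probability $s$. Then
\[
\E\,|\Cov_\nu(\rho,\rho'\mid U_P,V_{P'})|\lesssim r.
\]
\end{lemma}

\begin{proof}
Write $U^S=\prod_{k\in S}U_k$, and let $|U_P|$ count the ones in $U_P$. Let $\mathcal G$ be the event $|U_P|+|V_{P'}|\le1/(4hr)$. This count is dominated by $\Bin(2n,r)$, so Chebyshev's inequality gives $\nu(\mathcal G^c)\le8hr$. It suffices to work on $\mathcal G$.

Let $\E^\circ$ denote expectation under $\mu\otimes\mu'$ given $U_P,V_{P'}$. For $S$ disjoint from $P\cap P'$, put $\omega_S=h^{|S|}\E^\circ[U^SV^S]$. On $\mathcal G$,
\begin{equation}\label{eq:omega}
\sum_{S\ne\emptyset}\omega_S\le\exp\big(hnr^2+hr(|U_P|+|V_{P'}|)\big)-1\le\tfrac12.
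\end{equation}
Set $\delta_S=\E^\circ[\rho\mid U^S=1]-\E^\circ\rho$, and define $\delta'_S$ likewise. Expand the product in $\nu$ over $k\notin P\cap P'$, and center $\rho,\rho'$ under $\E^\circ$. By independence, the terms indexed by $S$ in the two means and in the mixed moment are bounded by $\omega_S|\delta_S|$, $\omega_S|\delta'_S|$ and $\omega_S|\delta_S\delta'_S|$. The normalizer lies in $[1/2,3/2]$ by \eqref{eq:omega}. Cauchy--Schwarz gives
\[
|\Cov_\nu(\rho,\rho'\mid U_P,V_{P'})|\lesssim\sum_S\omega_S(\delta_S^2+\delta_S'^2).
\]

On $\mathcal G$, the density of $(U_P,V_{P'})$ under $\nu$ relative to $\mu\otimes\mu'$ is at most $3\sum_{S'\subseteq P\cap P'}h^{|S'|}U^{S'}V^{S'}$. Multiply the last two bounds and merge $S$ with $S'$. By symmetry we need only treat the terms containing $\delta_S^2$. Averaging over $V$ replaces $V^S$ by at most $r^{|S|}$. The part of $S$ inside $P$ does not affect $\delta_S$, and summing over it contributes $(1+hr)^{|U_P|}\le e^{1/4}$. With $M(P)=\E_\mu[\rho\mid U_P]$, it remains to show that
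\begin{equation}\label{eq:series}
\E\sum_{S\cap P=\emptyset}(hr)^{|S|}U^S\big(M(P\cup S)-M(P)\big)^2\lesssim r,\qquad U\sim\mu.
\end{equation}

Let $d=nr$ and
\[
\Phi(P)=\sum_k\E_\mu\big[(M(P\cup\{k\})-M(P))^2\mid U_P\big].
\]
Then $\Phi\lesssim d$. Write $\E_s$ for expectation given $s$. The derivative of $s\mapsto\E_sM(P)^2$ is at least $\E_s\Phi$, so $\int_0^1\E_s\Phi\,ds\lesssim1$. Summing over ordered tuples of distinct indices, define
\[
J_a=\E\sum_{k_1,\dots,k_a}U_{k_1}\cdots U_{k_a}\Phi(P\cup\{k_1,\dots,k_a\})
=\int_0^1s^{-a}\,\E_s\big[(|U_P|)_a\Phi(P)\big]ds,
\]
where $(x)_a$ is the falling factorial. The event $|U_P|\le4ds$ contributes $O((4d)^a)$. Since $|U_P|$ is dominated by $\Bin(n,sr)$, its complement contributes at most a constant times
\[
d^{a+1}\int_0^1\Pr\big(a+\Bin(n,sr)>4ds\big)\,ds\le d^{a+1}\int_0^1e^{a-2ds}ds\le(ed)^a.
\]
Thus $J_a\lesssim(4d)^a$.

For $|S|=\ell$, reveal the elements of $S$ one at a time, apply Cauchy--Schwarz to the $\ell$ increments of $M$, and average over their order. Each index following a given increment contributes a factor of at most $d$. The terms of \eqref{eq:series} with $|S|=\ell$ therefore sum to at most
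\[
(hr)^\ell\frac\ell{\ell!}\sum_{a<\ell}d^{\ell-1-a}J_a\lesssim r\,\frac{\ell^2}{\ell!}(4hnr^2)^{\ell-1}.
\]
Summing over $\ell\ge1$ proves \eqref{eq:series}.
\end{proof}

For a graph $B$, let $B_{-i}$ denote the pairs not containing $i$, and $B_{-e}$ the pairs other than $e$. A sum over $t\in i$ is restricted to histories after which $i$ speaks.

\begin{lemma}\label{lem:cavity}
Run an $\eps$-private protocol honestly on an Erd\H os--R\'enyi graph $B$ with at most $n$ nodes and edge probability $r$. If $nr^2$ is below a constant depending on $\eps$, then
\[
J:=\sum_i\sum_{t\in i}I(B_{-i};m_t\mid\tau_{<t})\lesssim n^2r^2.
\]
\end{lemma}

\begin{proof}
The chain rule gives
\[
J=I(B;\tau)-\sum_iI(B_i;\tau\mid B_{-i})+\sum_i\sum_{j\ne i}\sum_{t\in j}I(B_i;m_t\mid\tau_{<t},B_{-i}).
\]
Each term of the last sum is at most the expected divergence of $j$'s kernel from its kernel with $B_{ij}$ set to zero. Let $F(B)$ be the likelihood of $\tau$. Summed over time and both endpoints, the terms for $e=\{i,j\}$ are at most
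\[
\E\log\frac{F(B)}{F(B\setminus e)}=I(B_e;\tau\mid B_{-e})+O(r^2).
\]
Indeed, the remainder is a divergence between two laws with likelihood ratio $1+O(r)$. The prior entropies cancel, since each pair lies in two rows. Thus
\begin{equation}\label{eq:bethe}
J\le\sum_iH(B_i\mid B_{-i},\tau)-H(B\mid\tau)-\sum_eH(B_e\mid B_{-e},\tau)+O(n^2r^2).
\end{equation}

Fix $\tau$ and work under the posterior. Give the pairs independent uniform marks and expand the entropies in the order of the marks, as in \citet{radha}. For $e=\{i,j\}$, let $U=(B_{ik})_{k\notin e}$ and $V=(B_{jk})_{k\notin e}$. Let $Z$ consist of the pairs that precede $e$ or are disjoint from it. Conditioning reduces entropy, so the entropy terms in \eqref{eq:bethe} are at most the expectation of $\sum_e\mathcal E_e$, where
\[
\mathcal E_e=H(B_e\mid Z,U)+H(B_e\mid Z,V)-H(B_e\mid Z)-H(B_e\mid Z,U,V).
\]

The odds of $B_e=1$ given all other pairs are $r'\rho(U)\rho'(V)$. Here $r'=r/(1-r)$, and $\rho,\rho'\in[e^{-\eps},e^\eps]$ are the ratios of $f_i$ and $f_j$ with and without $e$. Let $\E_0$ be expectation given $B_e=0$. Given any collection $\mathcal F$ of other pairs, the odds are $x=r'\E_0[\rho\rho'\mid\mathcal F]$, and
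\[
H(B_e\mid\mathcal F)=\Pr(B_e=0)\,\E_0[x-x\log x]+O(r^2).
\]
The terms linear in $x$ cancel in $\mathcal E_e$. Write $\langle\cdot\rangle=\E_0[\cdot\mid Z]$, $a=\langle\rho\mid V\rangle$ and $a'=\langle\rho'\mid U\rangle$. Then $\mathcal E_e=r'\Pr(B_e=0)\,\E_0\Psi+O(r^2)$, where
\[
\Psi=\langle\rho\rho'\rangle\log\frac{\langle\rho\rho'\rangle}{\langle\rho\rangle\langle\rho'\rangle}
-\Big\langle\rho'a\log\frac a{\langle\rho\rangle}\Big\rangle
-\Big\langle\rho a'\log\frac{a'}{\langle\rho'\rangle}\Big\rangle.
\]
Let $v=\langle\rho\rho'\rangle-\langle\rho\rangle\langle\rho'\rangle$. The first term is $O(|v|)$. Each subtracted term is at least $v$, because $x\log(x/y)\ge x-y$. Hence $\Psi\lesssim|v|$.

Finally, condition on $B_e=0$ and on the pairs disjoint from $e$. Each third node contributes a factor
\[
f_k\propto x_k^{U_k}y_k^{V_k}(1+h_kU_kV_k),
\]
with $x_k,y_k\in[e^{-\eps},e^\eps]$ and $1+h_k\in[e^{-2\eps},e^{2\eps}]$. Absorb the prior, $f_i$, $f_j$, $x_k$ and $y_k$ into $\mu$ and $\mu'$. Lemma~\ref{lem:rows} applies with $h=e^{2\eps}$, with $2e^{2\eps}r$ in place of $r$, and with $s$ the mark of $e$. It gives $\E|v|\lesssim r$. So $\E\,\mathcal E_e\lesssim r^2$, and we sum over $e$.
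\end{proof}

\subsection{Hiding a Subnetwork}

Fix an $\eps$-private protocol with a deterministic curator. We define a law $Q$ as follows. A set $T$ contains each node independently with probability $\alpha\in[1/3,1/2]$, and $T_i$ indicates membership. Independently, $B$ is Erd\H os--R\'enyi with edge probability $r$. A member of $T$ speaks honestly, using its row in the induced graph $B_T$. A nonmember $i$ draws its message from
\[
Q_t=Q(m_t\in\cdot\mid\tau_{<t},T_i=1).
\]
This defines $Q$ recursively. Note that $Q_t$ is also the law of $m_t$ given $\tau_{<t}$ alone.

\begin{lemma}\label{lem:hide}
If $nr^2$ is below a constant depending on $\eps$, then $I(T;\tau)\lesssim n^2r^2$ under $Q$.
\end{lemma}

\begin{proof}
Let $G_i=(T_{-i},B_{-i})$. By independence,
\begin{equation}\label{eq:han}
I(T;\tau)\le\sum_iI(T_i;\tau\mid G_i)=I_{\rm own}+I_{\rm other},
\end{equation}
where the two terms collect $I(T_i;m_t\mid\tau_{<t},G_i)$ over $t\in i$ and over $t\notin i$.

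We first bound $I_{\rm other}$. A nonmember speaker contributes nothing. For a member $j\ne i$, let $K^1,K^0$ be its kernels with and without the link to $i$. Its message has law $K^0$ if $T_i=0$, and law $K^0+\pi(K^1-K^0)$ if $T_i=1$. The posterior link probability $\pi$ is $O(r)$ by privacy. The step therefore contributes $O(r^2)\,\E[T_iT_j\chi^2(K^1\|K^0)]$.

Given $(T,B)$ with $i,j\in T$ and $B_{ij}=0$, the ratio of $f_j$ with and without the link is a martingale in $[e^{-\eps},e^\eps]$. Its bounded variance implies $\E\sum_{t\in j}\chi^2(K^1\|K^0)\lesssim1$. Setting $B_{ij}=1$ changes the transcript law by a bounded factor. Hence $I_{\rm other}\lesssim n^2r^2$.

Given $T$, the nonmembers' messages act as coins of the curator. Lemma~\ref{lem:cavity} thus gives
\[
\sum_tI(G_{i_t};m_t\mid\tau_{<t})+I_{\rm own}
=\sum_tI(T,B_{-i_t};m_t\mid\tau_{<t})\le I(T;\tau)+O(n^2r^2).
\]
Substituting \eqref{eq:han} and canceling $I_{\rm own}$ yields
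\begin{equation}\label{eq:G}
\sum_tI(G_{i_t};m_t\mid\tau_{<t})\lesssim n^2r^2.
\end{equation}

Fix $i$ and let $\alpha_t=Q(T_i=1\mid\tau_{<t},G_i)$. When $i$ speaks, let $C_t$ be the law of its message given $\tau_{<t}$, $G_i$ and $T_i=1$. The corresponding term of \eqref{eq:G} is the expectation of
\[
\KL\big(\alpha_tC_t+(1-\alpha_t)Q_t\,\|\,Q_t\big)\ge\tfrac12\alpha_t^2\,\KL(C_t\|Q_t).
\]
This inequality follows pointwise from $(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-u}{1+ux}du$. The information about $T_i$ in the same step is at most $\alpha_t\KL(C_t\|Q_t)$. While $\alpha_t\ge1/4$, it is thus at most eight times the term of \eqref{eq:G}.

Stop when $\alpha_t$ first falls below $1/4$. The information about $T_i$ up to any stopping time is the expected divergence of its posterior from $\mathrm{Bernoulli}(\alpha)$. This divergence never exceeds $\log3$, and it is bounded away from zero on stopping. So $I(T_i;\tau\mid G_i)$ is at most a constant times the information up to the stopping time. Summed over $i$, the latter is $O(n^2r^2)$ by \eqref{eq:G} and the bound on $I_{\rm other}$.
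\end{proof}

\subsection{The Attack on General Protocols}

We use the inequality of \citet{marton}: a product law $P$ on $n$ coordinates and any law $Q$ have a coupling in which the expected number of differing coordinates is at most $\sqrt{n\KL(Q\|P)/2}$. The next lemma is an online version that counts nodes, however often they speak. For related tampering arguments, see \citet{etesami}.

\begin{lemma}\label{lem:steer}
Let $P,Q$ be transcript laws with the same rule for choosing speakers, in which only nodes speak. If honest nodes follow $P$, adaptive replacement of messages can give the transcript law $Q$ while corrupting at most $8\sqrt{n\KL(Q\|P)}$ nodes in expectation.
\end{lemma}

\begin{proof}
Let $P_t,Q_t$ be the conditional message laws. For node $i$, let $M$ be the running product of $P_t(m_t)/Q_t(m_t)$ over its steps, and let $a_i$ be $M$ divided by its running maximum. If $i$ is honest and draws $m$, keep $m$ with probability $\min\{1,Q_t(m)/(a_iP_t(m))\}$. Otherwise, or if $i$ is already corrupt, send a draw from the law proportional to $(Q_t-a_iP_t)_+$.

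By induction, given the transcript, the nodes are honest independently with probabilities $a_i$. Indeed, $m$ is sent honestly with probability $\min\{a_iP_t(m),Q_t(m)\}$ and dishonestly with probability $(Q_t(m)-a_iP_t(m))_+$. These sum to $Q_t(m)$, so the transcript has law $Q$.

Let $\kappa_i=-\E_Q\log M_{\rm end}$, so that $\sum_i\kappa_i=\KL(Q\|P)$. Both $M$ and $\sqrt M$ are supermartingales under $Q$. For every stopping time $\theta$,
\[
\E(1-\sqrt{M_\theta})^2\le2-2\E\sqrt{M_{\rm end}}\le\kappa_i.
\]
Thus $Y=\max_t|1-\sqrt{M_t}|$ satisfies $\Pr(Y\ge x)\le\kappa_i/x^2$, and $\E Y\le2\sqrt{\kappa_i}$. Since $1-a_i\le4Y$, node $i$ is corrupted with probability at most $8\sqrt{\kappa_i}$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Condition on the curator's coins. Put $r=(p-q)/(1-q)$ and $d=nr\le2\Delta$. The SBM is the union of an Erd\H os--R\'enyi graph $A^0$ of density $q$, independent of $\sigma$, and independent graphs of density $r$ inside the two communities. The adversary can sample this decomposition given $(\sigma,A)$. Condition on $A^0$ and absorb it into the kernels, which remain $\eps$-private. We may therefore assume $q=0$ and $p=r$.

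Choose a small $\gamma>0$ depending on $\eps$ and $\eta$, and then a small $c$. Let $Q$ be the law in Lemma~\ref{lem:hide} with $\alpha=1/2-\gamma$, and put $I_0=I(T;\tau)\lesssim d^2$.

\emph{The target law $Q^*$.} Draw $\tau$ from $Q$, and independently draw uniform variables $x_1,\dots,x_n\in[0,1]$. Let $\pi_i(\tau,T_{<i})=Q(T_i=1\mid\tau,T_{<i})$. Set $\sigma_i=+1$ exactly when $x_i\le1/2$, and recursively define
\[
T_i=\ind\big(x_i\le\pi_i(\tau,T_{<i})\big),\qquad
T'_i=\ind\big(1-x_i\le\pi_i(\tau,T'_{<i})\big).
\]
Then draw graphs $B$ on $T$ and $B'$ on $T'$ independently from their $Q$-posteriors given $(\tau,T)$ and $(\tau,T')$. Under this law $Q^*$, the labels are uniform and independent of $\tau$. Both $(T,B,\tau)$ and $(T',B',\tau)$ are distributed as under $Q$.

Let $X$ consist of the nodes of $T$ with label $-1$ and the nodes of $T'$ with label $+1$. It contains $T\cap T'$. Pinsker's inequality gives $\sum_i\E(\pi_i-\alpha)^2\le I_0/2$. Since $(y-\gamma)_+\le y^2/(4\gamma)$,
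\[
\E|X|\le2\sum_i\E(\pi_i-\tfrac12)_+\le\frac{I_0}{4\gamma}\le\frac{\gamma n}2.
\]
The set $\mathcal H=(T\cup T')\setminus X$ therefore satisfies $\E|\mathcal H^c|\le2\gamma n+2\E|X|\le3\gamma n$. On $\mathcal H$, the labels determine $(T,T')$. By subadditivity of entropy,
\begin{equation}\label{eq:sets}
I(\sigma,T,T';\tau)\le H(T,T'\mid\sigma)\lesssim n\gamma\log(1/\gamma).
\end{equation}

\emph{A reference law $P^*$.} Give $(\sigma,T,T')$ its marginal law under $Q^*$. Let $B,B'$ be independent graphs of density $r$ on $T,T'$. Nodes in $T$ speak honestly using $B$, nodes in $T'\setminus T$ speak honestly using $B'$, and all others use $Q_t$.

Write $Q_i(\tau)=\prod_{t\in i}Q_t(m_t)$. We have
\[
Q(\tau\mid T,B)=Q(\tau)\prod_{i\in T}\frac{f_i(\tau;B_i)}{Q_i(\tau)}.
\]
Applying Bayes' rule to $B$ and $B'$ gives
\[
\frac{dQ^*}{dP^*}=\frac{Q^*(\sigma,T,T'\mid\tau)}{Q^*(\sigma,T,T')}\cdot
\frac{Q(\tau)}{Q(\tau\mid T)}\cdot\frac{Q(\tau)}{Q(\tau\mid T')}
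\prod_{i\in T\cap T'}\frac{f_i(\tau;B'_i)}{Q_i(\tau)}.
\]
Under $Q^*$, the expected logarithm of the first factor is bounded in \eqref{eq:sets}. That of each middle factor is $-I_0\le0$.

For the last factor, let $f_i^0$ be either $f_i(\tau;0)$ or the weight of uniformly random messages. In both cases $\E_Q[f_i^0/Q_i]\le1$. The ratio $f_i(\tau;B'_i)/f_i^0$ is at most $e^{\eps|B'_i|}$ in the first case and $2^b$ in the second, and $\E e^{\eps|B'_i|}\le\exp((e^\eps-1)d)$. For an event $\mathcal A$ of probability $y$, Jensen's inequality gives $\E[Y;\mathcal A]\le y\log(\E e^Y/y)$. Apply this to both logarithmic ratios, with $y_i=Q^*(i\in T\cap T')$. We obtain
\begin{equation}\label{eq:overlap}
\E\sum_{i\in T\cap T'}\log\frac{f_i(\tau;B'_i)}{Q_i(\tau)}
\lesssim\sum_iy_i\Big(\min(d,b)+\log\frac1{y_i}\Big).
\end{equation}
Since $\sum_iy_i\le\E|X|$, it follows that
\[
\KL(Q^*\|P^*)\lesssim n\gamma\log(1/\gamma)+\frac{d^2\min(d,b)}\gamma.
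\]
Our choice of $\gamma$ and $c$ makes this an arbitrarily small multiple of $n$.

\emph{The attack.} Given $\sigma$, the adversary samples $(T,T')$ from $Q^*$ and corrupts $\mathcal H^c$. It keeps the real links inside $\mathcal H$ and adds fresh Bernoulli variables to form $(B,B')$ with law $P^*$. Group these variables into $n$ independent blocks according to their larger endpoint. Marton's coupling changes them to have their $Q^*$-law given $(\sigma,T,T')$. The adversary corrupts each node whose block changed, and makes $B\cup B'$ the network. Every altered pair has a corrupted endpoint.

Each uncorrupted node now holds exactly the row that it uses under $P^*$, and the corrupted nodes can simulate their $P^*$-kernels. Apply Lemma~\ref{lem:steer} conditionally on $(\sigma,T,T',B,B')$. The resulting joint law is $Q^*$. By the chain rule for divergence and Jensen's inequality, the expected number of corruptions is at most
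\[
3\gamma n+9\sqrt{n\KL(Q^*\|P^*)}\le\eta^2n.
\]
The adversary abandons the attack if it would exceed $\eta n$ corruptions. This has probability at most $\eta$. Since $\sigma$ and $\tau$ are independent under $Q^*$, the labels are hidden up to $\eta$.
\end{proof}

\end{document}
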